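\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Classical Multidimensional Scaling Detects the Orientability of Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical Multidimensional Scaling (cMDS) maps a closed Riemannian surface onto a subset of $\ell^2$. We ask how much of the Hausdorff dimension of this subset is forced by the topology of the surface.

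We prove that its minimum over all smooth metrics is $3$ for the sphere, $4$ for orientable surfaces of positive genus, and $8$ for non-orientable surfaces. Its maximum is always $8$, and this value is generic. A surface of constant curvature has an image of dimension $4$ if it is orientable and $8$ if it is not.

We also show that a closed manifold of any dimension is orientable as soon as its cMDS embedding is H\"older with an exponent larger than $1/4$. This threshold is sharp.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Many methods of data analysis begin by turning a table of distances into a configuration of points in Euclidean space. Classical Multidimensional Scaling (cMDS) does so by centering the matrix of squared distances and keeping the positive part of its spectrum. In Isomap \cite{isomap} the table consists of geodesic distances on a manifold, so one would like to know what cMDS does to a manifold.

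The continuous version of cMDS was introduced in \cite{kassab,abk} and developed by Lim and M\'emoli \cite{lm} and by Kroshnin, Stepanov and Trevisan \cite{kst}. Under a summability condition, it assigns to a closed Riemannian manifold $M$ with geodesic distance $d$ a map $\Phi:M\to\ell^2$. We write $\hM:=\Phi(M)$ and $\hd(x,x'):=\|\Phi(x)-\Phi(x')\|$. Both \cite{lm} and \cite{kst} prove that $\hd=\sqrt{\pi d}$ on unit spheres. On products of spheres and circles $\hd$ is comparable to $\sqrt d$; see also \cite{ms}. In these examples cMDS doubles the Hausdorff dimension.

Lim and M\'emoli ask whether cMDS preserves topology, and whether its distortion controls curvature. We ask a question which runs in the other direction:
\begin{quote}
\emph{How rough does the topology of $M$ force $\hM$ to be? More precisely, how small can the Hausdorff dimension $\dimH\hM$ be made by a choice of Riemannian metric?}
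\end{quote}

\subsection*{Contributions}
We answer this question for all closed surfaces. Manifolds are assumed to be connected, and metrics are $C^\infty$.

\begin{theorem}\label{thm:main}
Let $M$ be a closed surface, endowed with the geodesic distance and the normalized area of a Riemannian metric.
\begin{enumerate}
\item If $M$ is non-orientable, then $\dimH\hM=8$ for every metric.
\item If $M$ is orientable of positive genus, then $4\le\dimH\hM\le 8$. Every metric of constant curvature gives the value $4$.
\item If $M=\Sp^2$, then $3\le\dimH\hM\le8$. The metric $dr^2+\frac{\sin^2r}{1+\sin^2r}\,d\theta^2$ gives the value $3$.
\item On every $M$, an open and dense set of metrics gives the value $8$.
\end{enumerate}
\end{theorem}

For instance, cMDS turns a flat torus into a set of dimension $4$ and a flat Klein bottle into a set of dimension $8$, although the two surfaces are locally isometric. The same contrast holds for hyperbolic surfaces. The theorem comes from estimates for $\hd$ whose exponents are sharp (Theorems \ref{thm:quarter}, \ref{thm:constant} and \ref{thm:sphere}). The obstruction behind item (1) is present in all dimensions (Theorem \ref{thm:alldim}).

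The mechanism is as follows. The function $d^2(x,\cdot)$ has a crease along the cut locus of $x$. Move $x$ in the direction which, to first order, keeps a given point on the crease. The crease may then stay in place, or it may pivot about that point. Pivoting produces the H\"older exponent $1/4$. We show that it always occurs when the two minimizing geodesics to the point form an orientation reversing loop. On an orientable flat or hyperbolic surface it never occurs.

\subsection*{Organization}
In \S\ref{sec:cmds} we express $\hd$ through a variational formula and derive bounds valid on every surface. In \S\ref{sec:cut} we relate the cut locus to orientability. In \S\ref{sec:nonor} we prove items (1) and (4) of Theorem \ref{thm:main}, and in \S\ref{sec:or} we prove items (2) and (3). In \S\ref{sec:disc} we compare with earlier work and list open questions. Appendix \S\ref{sec:app} contains two relegated proofs.

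\section{cMDS on closed surfaces}\label{sec:cmds}

Unless stated otherwise, $M$ is a closed Riemannian surface with normalized area $\mu$. The symbol $\|\cdot\|$ denotes an $L^2$ or $\ell^2$ norm, $\jb{\xi}:=(1+|\xi|^2)^{1/2}$, and $c,C$ are positive constants which may change from line to line.

\subsection{The formulation of cMDS}
Put $k:=d^2$. The cMDS operator $\K$ on $L^2(\mu)$ has the kernel
$$K(x,y):=-\frac12\Big(k(x,y)-\int k(x,\cdot)\,d\mu-\int k(\cdot,y)\,d\mu+\iint k\,d\mu\,d\mu\Big).$$
Let $\lambda_i$ be its nonzero eigenvalues and $\phi_i$ corresponding continuous orthonormal eigenfunctions. Set
$$\Phi(x):=\big(\lambda_i^{1/2}\phi_i(x)\big)_{\lambda_i>0},\qquad \Phi^-(x):=\big(|\lambda_i|^{1/2}\phi_i(x)\big)_{\lambda_i<0}.$$
Then $k(x,y)=K(x,x)+K(y,y)-2K(x,y)$. If $Tu:=\int k(\cdot,y)u(y)\,d\mu(y)$, then $\K u$ equals $-\frac12T(u-\int u\,d\mu)$ plus a constant of size at most $C\|u\|$. Hence regularity estimates for $T$ carry over to $\K$.

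\subsection{A variational formula}
The eigenfunctions $\phi_i$ are not explicit in general. The next lemma allows us to work without them.

\begin{lemma}\label{lem:var}
For a finite signed measure $\nu$ on $M$ and $t>0$, let
$$\Lambda_t(\nu):=\sup_{0\ne u\in L^2(\mu)}\frac{\nu(\K u)^2}{\|\K u\|^2+t^2\|u\|^2}.$$
Then $\sum_i|\lambda_i|\,\nu(\phi_i)^2=\frac2\pi\int_0^\infty\Lambda_t(\nu)\,dt$.
\end{lemma}
\begin{proof}
Since $\K$ is bounded from $L^2(\mu)$ to $C(M)$, we have $\nu(\K u)=\sum_i\lambda_i\jb{u,\phi_i}\nu(\phi_i)$. The Cauchy--Schwarz inequality and its equality case give $\Lambda_t(\nu)=\sum_i\frac{\lambda_i^2}{\lambda_i^2+t^2}\nu(\phi_i)^2$. Now integrate in $t$.
\end{proof}

\begin{corollary}\label{cor:major}
Fix $x,x'\in M$ and functions $b$ and $w>0$ on some measure space. Suppose that for each $u\in L^2(\mu)$ there are functions $f_1,\dots,f_N$ on that space with
$$\|f_j\|\le C_0\|\K u\|,\qquad\|wf_j\|\le C_0\|u\|,\qquad|\K u(x)-\K u(x')|\le\sum_j\int|bf_j|.$$
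Then $\hd(x,x')^2\le N^2C_0^2\int|b|^2/w$.
\end{corollary}
\begin{proof}
We have $\int(1+t^2w^2)|f_j|^2\le C_0^2(\|\K u\|^2+t^2\|u\|^2)$. By Cauchy--Schwarz, $\Lambda_t(\delta_x-\delta_{x'})\le N^2C_0^2\int|b|^2/(1+t^2w^2)$. Apply Lemma \ref{lem:var}.
\end{proof}

\subsection{Bounds valid on every surface}
The proof of the following lemma is given in Appendix \S\ref{sec:app}.

\begin{lemma}\label{lem:reg}
$\K$ is bounded from $L^2(\mu)$ to $C^{1,1/2}(M)$ and to the Sobolev space $H^2(M)$.
\end{lemma}

\begin{proposition}\label{prop:univ}
The maps $\Phi$ and $\Phi^-$ take values in $\ell^2$ and are $\frac14$-H\"older. For all points of $M$,
\begin{gather}
K(x,y)=\jb{\Phi(x),\Phi(y)}-\jb{\Phi^-(x),\Phi^-(y)},\label{eq:krein}\\
d(x,x')\le\hd(x,x')\le C\,d(x,x')^{1/4},\label{eq:holder}\\
\hd(x,x')^2\ge c\int_M|\nabla_yk(x,y)-\nabla_yk(x',y)|^2\,d\mu(y).\label{eq:energy}
\end{gather}
In particular, $\Phi$ is a homeomorphism onto $\hM$, and $\dimH\hM\le8$.
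\end{proposition}
\begin{proof}
Let $v=\K u$ and $0<h\le1$. By Lemma \ref{lem:reg}, on a coordinate disc of radius $ch$ the function $v$ is within $Ch^{3/2}\|u\|$ of its first order Taylor polynomial. Comparing norms on the space of affine functions, we get
$$\|v\|_\infty+h\|\nabla v\|_\infty\le Ch^{-1}\big(\|v\|+h^{5/2}\|u\|\big).$$
Put $\epsilon:=d(x,x')$. For $t\le1$, the choice $h=t^{2/5}$ yields
$$\Lambda_t(\delta_x)\le Ct^{-4/5},\qquad\Lambda_t(\delta_x-\delta_{x'})\le C\min\{t^{-4/5},\epsilon^2t^{-8/5}\}.$$
For $t\ge1$ these two quantities are at most $Ct^{-2}$ and $C\epsilon^2t^{-2}$. By Lemma \ref{lem:var}, the sum $\sum|\lambda_i|\phi_i(x)^2$ is bounded. Splitting the integral at $t=\epsilon^{5/2}$, we also get
$$\rho^2:=\sum_i|\lambda_i|(\phi_i(x)-\phi_i(x'))^2\le C\epsilon^{1/2}.$$
The two sides of \eqref{eq:krein} are therefore continuous. They agree almost everywhere, hence everywhere. It follows that $\rho^2=2\hd^{\,2}-d^2$, so $d\le\hd\le\rho\le\sqrt2\,\hd$. This proves \eqref{eq:holder}.

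Let $L:=1-\Delta$. By Lemma \ref{lem:reg}, $L\K$ is bounded, so $\K^2=L^{-1}(L\K)(L\K)^*L^{-1}\le CL^{-2}$. Since the square root is operator monotone, $|\K|\le CL^{-1}$. For $F:=K(x,\cdot)-K(x',\cdot)$ and $f\in L^2(\mu)$ we obtain
$$|\jb{F,f}|=\Big|\sum_i\lambda_i\jb{f,\phi_i}(\phi_i(x)-\phi_i(x'))\Big|\le\rho\,\jb{|\K|f,f}^{1/2}\le C\rho\,\|f\|_{H^{-1}}.$$
Thus $\|\nabla F\|\le C\rho$, which gives \eqref{eq:energy}.
\end{proof}

\section{The cut locus and orientability}\label{sec:cut}

In this section $M$ is a closed Riemannian manifold of dimension $n\ge2$.

\begin{definition}[cleave pair]
We call $(x_0,y_0)$ a \textbf{cleave pair} if exactly two minimizing unit speed geodesics $\gamma_1,\gamma_2:[0,\ell]\to M$ go from $x_0$ to $y_0$, and the two points are conjugate along neither. The pair is \textbf{one-sided} if the loop $\gamma_1\cup\gamma_2$ reverses orientation, and \textbf{two-sided} otherwise.
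\end{definition}

We use the following known fact \cite{hebda,it}; see also \cite[Theorem 2.2]{ag}. \emph{For every $x_0$, the cut points of $x_0$ which do not form a cleave pair with $x_0$ have zero $(n-1)$-dimensional Hausdorff measure.}

\begin{lemma}\label{lem:exist}
\begin{enumerate}
\item For every $x_0\in M$ and every nonzero $\zeta\in H^1(M;\Z_2)$, there is a cleave pair $(x_0,y_0)$ on whose loop $\zeta$ does not vanish.
\item A closed surface without cleave pairs is a round sphere.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In the connected double cover defined by $\zeta$, consider the points equidistant from the two lifts of $x_0$. They form a closed set which separates the cover, so this set has positive $(n-1)$-dimensional measure. The projection of any of its points is joined to $x_0$ by two minimizing geodesics, on whose loop $\zeta$ does not vanish. By the fact above, one of these projections forms a cleave pair with $x_0$.

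(2) The cut locus of each $x$ is connected and has zero length, so it is a single point $x^*$. Hence $M$ is a sphere, and $d(x,y)+d(y,x^*)=d(x,x^*)$ for all $y$. Adding this identity for $y$ and for $y^*$ and regrouping gives $d(x,x^*)=d(y,y^*)$. So the injectivity radius equals the diameter. By Green's theorem \cite{green} (see \cite[Chapter 5]{besse}), such a metric on $\Sp^2$ is round.
\end{proof}

Near a cleave pair we have $d=\min\{d_1,d_2\}$, where the smooth function $d_i(x,y)$ is the length of the geodesic from $x$ to $y$ close to $\gamma_i$. At $(x_0,y_0)$, the differentials of $d_1-d_2$ in $x$ and in $y$ are nonzero. Their kernels are the hyperplanes
$$E:=(\dot\gamma_1(0)-\dot\gamma_2(0))^\perp,\qquad E':=(\dot\gamma_1(\ell)-\dot\gamma_2(\ell))^\perp.$$

\begin{definition}[curved pair]
The cleave pair is \textbf{curved} if $\partial_X\partial_Y(d_1-d_2)\ne0$ for some $X\in E$ and $Y\in E'$. Here $X$ acts on the variable $x$ and $Y$ on the variable $y$.
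\end{definition}

Choose along each $\gamma_i$ a parallel orthonormal frame with first vector $\dot\gamma_i$, so that the two frames have the same orientation at $x_0$. In these frames, let $J_i$ be the matrix of normal Jacobi fields with $J_i(0)=0$ and $J_i'(0)=\mathrm{Id}$.

\begin{proposition}\label{prop:sign}
Every one-sided cleave pair is curved. On a surface, a two-sided cleave pair is curved if and only if $J_1(\ell)\neq J_2(\ell)$.
\end{proposition}
\begin{proof}
Let $P_i:E\to\R^{n-1}$ and $P_i':E'\to\R^{n-1}$ record the components normal to $\gamma_i$. We have $\nabla_xd_i=-\dot\gamma_i(0)$, and moving the endpoint with velocity $Y$ changes $\dot\gamma_i(0)$ at the rate $J_i(\ell)^{-1}P_i'Y$. Hence
$$b_i(X,Y):=-\partial_X\partial_Yd_i=\jb{P_iX,J_i(\ell)^{-1}P_i'Y}.$$
Fix bases of $E$ and $E'$. Then $\det P_i$ is the oriented volume spanned by $\dot\gamma_i(0)$ and the basis of $E$. The vectors $\dot\gamma_1(0)\neq\dot\gamma_2(0)$ are mirror images in $E$, so $\det P_2=-\det P_1\ne0$.

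At $y_0$ the two frames have the same orientation exactly when the pair is two-sided. Therefore $\det P_2'=-\iota\det P_1'\ne0$, where $\iota=1$ for a two-sided pair and $\iota=-1$ for a one-sided pair. There are no conjugate points in $(0,\ell]$, so $\det J_i(\ell)>0$. Altogether,
$$\det b_2=\iota\,\frac{\det J_1(\ell)}{\det J_2(\ell)}\,\det b_1\ne0.$$
If $\iota=-1$, the determinants have opposite signs, so $b_1\ne b_2$. If $n=2$, the forms are $1\times1$ matrices, and the second assertion follows.
\end{proof}

\subsection*{A normal form}
Let $n=2$. In suitable coordinates $y=(s,z)$ centered at $y_0$ we have $d_1-d_2=e_0(x,y)\,(z-\psi(x,s))$, where $e_0\neq0$ and $\psi$ are smooth, $\psi(x_0,0)=0$, and $\ker\partial_x\psi(x_0,0)=E$. Consequently,
\begin{equation}\label{eq:normal}
k(x,y)=k_0(x,y)-e(x,y)\,|z-\psi(x,s)|\qquad\text{with $k_0$ and $e>0$ smooth.}
\end{equation}
The line $E'$ is spanned by $Y=\partial_s+\partial_s\psi(x_0,0)\,\partial_z$, and $\partial_X\partial_Y(d_1-d_2)=-e_0\,\partial_X\partial_s\psi$ for $X\in E$. So the pair is curved if and only if
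\begin{equation}\label{eq:rot}
\partial_x\psi\ \text{ and }\ \partial_s\partial_x\psi\ \text{ are linearly independent at }(x_0,0).
\end{equation}

\section{cMDS on non-orientable and on generic surfaces}\label{sec:nonor}

\subsection{The exponent $1/4$}

\begin{theorem}\label{thm:quarter}
Let $M$ be a closed Riemannian surface with a curved cleave pair $(x_0,y_0)$. Then $\dimH\hM=8$, and for almost every $x$ near $x_0$,
\begin{equation}\label{eq:quarter}
\liminf_{x'\to x}\ \frac{\hd(x,x')\,|\log d(x,x')|}{d(x,x')^{1/4}}>0.
\end{equation}
If $M$ is non-orientable, then such pairs exist, and \eqref{eq:quarter} holds for almost every $x\in M$.
\end{theorem}

\begin{theorem}\label{thm:alldim}
Let $M$ be a closed Riemannian manifold of dimension $n\ge2$, with any fully supported Borel probability measure. If $\Phi$ maps $M$ into $\ell^2$ and is $\alpha$-H\"older for some $\alpha>1/4$, then $M$ is orientable. For every $n\ge 2$ this fails with $\alpha=1/4$.
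\end{theorem}

Both theorems follow from the next proposition. It limits the joint regularity of the two factors when a kernel with a pivoting crease is written as an inner product.

\begin{proposition}\label{prop:factor}
Let $k$ be a function near $(x_0,0)\in\R^2\times\R^2$ which satisfies \eqref{eq:normal} and \eqref{eq:rot}, with $\psi(x_0,0)=0$. Suppose that
$$k(x,y)=a(x)+b(y)+\jb{A(x),B(y)},$$
where $A$ and $B$ take values in $\ell^2$ and $B$ is $\alpha$-H\"older, $0<\alpha\le\frac12$. Then, for almost every $x$ near $x_0$,
$$\liminf_{x'\to x}\ \frac{\|A(x)-A(x')\|\,\big|\log|x-x'|\big|}{|x-x'|^{1/2-\alpha}}>0.$$
\end{proposition}

Condition \eqref{eq:rot} says that the hypersurface $z=\psi(x,s)$ has nonzero \emph{rotational curvature} in the sense of Phong and Stein \cite{ps}. We need the classical smoothing estimate for averages over such families of curves \cite{hormander}, \cite[Chapter XI, \S3]{stein}. \emph{If \eqref{eq:rot} holds, $U\ni x_0$ and $I\ni0$ are small, and $\eta\in C_c^\infty(I)$, then}
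\begin{equation}\label{eq:radon}
\mathcal Rf(x):=\int f(s,\psi(x,s))\,\eta(s)\,ds\qquad\text{\emph{satisfies}}\qquad\|\mathcal Rf\|_{L^2(U)}\le C\|f\|_{H^{-1/2}(\R^2)}.
\end{equation}
Summing over coordinates extends this to $\ell^2$-valued $f$.

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Take a small disc $U\ni x_0$, a small interval $I\ni0$, and $0\le\eta\in C_c^\infty(I)$ with $\int\eta=1$. After multiplying by a cutoff equal to $1$ near $0$, we may assume that $B$ is compactly supported on $\R^2$. For small $h>0$ put
$$\Box_hf(s,z):=f(s,z+h)+f(s,z-h)-2f(s,z),\qquad G_h:=\mathcal R(\Box_hB):U\to\ell^2.$$

\begin{claim}\label{cl:small}
For almost every $x\in U$ there is $C_x$ such that $\|G_{2^{-j}}(x)\|\le C_x\,j\,2^{-j(\alpha+1/2)}$ for all large $j$.
\end{claim}
Since $\|B(\cdot+w)-B\|_{L^2}\le C|w|^\alpha$, the Fourier transform $\mathcal FB$ satisfies $\int_{2^i\le|\xi|\le2^{i+1}}\|\mathcal FB\|^2\le C2^{-2i\alpha}$. The multiplier of $\Box_h$ is $O(\min\{1,h|\xi|\}^2)$. By \eqref{eq:radon},
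$$\int_U\|G_h\|^2\le C\sum_{i\ge0}\min\{1,2^ih\}^4\,2^{-i(1+2\alpha)}\le Ch^{1+2\alpha}.$$
So $\sum_jj^{-2}2^{j(1+2\alpha)}\|G_{2^{-j}}(x)\|^2$ is integrable over $U$, hence finite almost everywhere. This proves the claim.

\begin{claim}\label{cl:large}
There is $L$ such that $|\jb{A(x)-A(x'),G_h(x)}|\ge ch$ for all small $h$ and all $x,x'\in U$ with $|x-x'|\ge Lh$.
\end{claim}
The second difference of $|z|$ with step $h$ is $2(h-|z|)_+$. Hence \eqref{eq:normal} gives, uniformly,
\begin{equation}\label{eq:tent}
\Box_h[k(x',\cdot)](s,\psi(x,s))=-2e\cdot\big(h-|\psi(x,s)-\psi(x',s)|\big)_++O(h^2).
\end{equation}
For $x'\ne x$ let $\omega:=(x-x')/|x-x'|$ and $f(s):=(\psi(x,s)-\psi(x',s))/|x-x'|$. As $U$ and $I$ are small, $(f,f')$ is uniformly close to the vector $(\partial_\omega\psi,\partial_\omega\partial_s\psi)(x_0,0)$, whose length is bounded below by \eqref{eq:rot}. So either $|f|\ge c$ on $I$ or $|f'|\ge c$ on $I$. In both cases the set $\{|f|<1/L\}$ has measure at most $C/L$.

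Now integrate \eqref{eq:tent} against $\eta$. For $x'=x$ the result has modulus at least $ch$. For $|x-x'|\ge Lh$ it has modulus at most $Ch/L+Ch^2$. The difference of the two results is $\jb{A(x)-A(x'),G_h(x)}$, because $b$ cancels and $\Box_h$ annihilates constants. The claim follows by taking $L$ large.

\smallskip
Given $x$ as in Claim \ref{cl:small} and $x'$ close to $x$, choose $h=2^{-j}$ with $Lh\le|x-x'|<2Lh$. The two claims and the Cauchy--Schwarz inequality give $\|A(x)-A(x')\|\ge c\,h^{1/2-\alpha}/(C_x\,j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quarter}]
By \eqref{eq:krein}, Proposition \ref{prop:factor} applies with $A=(-2\Phi,2\Phi^-)$, $B=(\Phi,\Phi^-)$ and $\alpha=\frac14$. Since $\|A(x)-A(x')\|\le2\sqrt2\,\hd(x,x')$, we obtain \eqref{eq:quarter}.

Fix $\epsilon>0$. By \eqref{eq:quarter} and $\hd\ge d$, for some $c>0$ the closed set
$$S:=\{x:\ \hd(x,x')\ge c\,d(x,x')^{1/4+\epsilon}\text{ for all }x'\in M\}$$
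has positive area. On $\Phi(S)$ the map $\Phi^{-1}$ is H\"older with exponent $1/(\frac14+\epsilon)$. Hence $\dimH\hM\ge2/(\frac14+\epsilon)$. Letting $\epsilon\to0$ and using Proposition \ref{prop:univ}, we get $\dimH\hM=8$.

If $M$ is non-orientable, apply Lemma \ref{lem:exist} to the orientation character. Every $x_0$ belongs to a one-sided cleave pair, and this pair is curved by Proposition \ref{prop:sign}. Finitely many of the resulting neighborhoods cover $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alldim}]
We may assume $\alpha\le\frac12$. The kernel $\jb{\Phi(x),\Phi(y)}-K(x,y)$ is continuous, and it defines the positive semi-definite operator $\frac12(|\K|-\K)$. By Mercer's theorem, \eqref{eq:krein} holds everywhere. Then $\|\Phi^-(x)-\Phi^-(x')\|^2=\hd^{\,2}-d^2$, so the maps $A$ and $B$ of the previous proof are $\alpha$-H\"older.

Suppose that $M$ is non-orientable. As above, it has a curved cleave pair $(x_0,y_0)$, with vectors $X$ and $Y$ as in the definition. Restrict $x$ to a surface through $x_0$ which is tangent to $X$ and transverse to $E$. Restrict $y$ to a surface through $y_0$ which is tangent to $Y$ and transverse to $E'$. The derivation of \eqref{eq:normal} and \eqref{eq:rot} applies to the restrictions of $d_1$ and $d_2$. Proposition \ref{prop:factor} then forces $\alpha\le\frac12-\alpha$, a contradiction.

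Finally, $\hd^{\,2}$ is additive under Riemannian products with product measures \cite[Proposition 6.2]{kst}. So the embedding of $\mathbb{RP}^2\times(\Sp^1)^{n-2}$ is $\frac14$-H\"older, by \eqref{eq:holder} and the formula for the circle.
\end{proof}

\subsection{Generic metrics}
Item (4) of Theorem \ref{thm:main} follows from Theorem \ref{thm:quarter} and the next proposition.

\begin{proposition}
On a closed surface, the metrics with a curved cleave pair form an open and dense set in the $C^\infty$ topology.
\end{proposition}
\begin{proof}
Let $(x_0,y_0)$ be a curved pair for $g$. For a nearby metric, all minimizing geodesics between nearby points are close to $\gamma_1$ or $\gamma_2$. By the implicit function theorem, its distance is again the minimum of two smooth branches, which are $C^2$-close to $d_1$ and $d_2$. These branches agree at some $(x_0,y)$ with $y$ near $y_0$, and this is a curved cleave pair.

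For density we may assume that $g$ is not a round metric on $\Sp^2$. Then $g$ has a cleave pair by Lemma \ref{lem:exist}. If the pair is not curved, it is two-sided and $J_1(\ell)=J_2(\ell)$. Let $f:=\chi\cdot d(\cdot,\gamma_1)^2$, where $\chi\ge0$ is a bump function with small support around the midpoint of $\gamma_1$. For $\epsilon>0$, the metric $\exp(2\epsilon f)\,g$ shortens no curve and preserves the lengths of $\gamma_1$ and $\gamma_2$. So these remain the only minimizing geodesics from $x_0$ to $y_0$. The Gauss curvature is unchanged along $\gamma_2$ and decreases by $2\epsilon\chi$ along $\gamma_1$. By Sturm comparison $J_1(\ell)$ strictly increases, and the pair becomes curved.
\end{proof}

\section{cMDS on orientable surfaces}\label{sec:or}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Every closed Riemannian surface satisfies $\dimH\hM\ge3$. If $M$ is orientable of positive genus, then $\hd\ge c\,d^{1/2}$, and hence $\dimH\hM\ge4$.
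\end{proposition}
\begin{proof}
The round sphere has $\dimH\hM=4$ \cite{lm,kst}. By Lemma \ref{lem:exist} we may therefore assume that there is a cleave pair $(x_0,y_0)$. Let $x,x'$ be close to $x_0$, let $s$ lie in a short interval $I\ni0$, and let $z$ lie strictly between $\psi(x,s)$ and $\psi(x',s)$. By \eqref{eq:normal}, $|\partial_zk(x,y)-\partial_zk(x',y)|\ge e(x_0,y_0)$ at $y=(s,z)$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:theta}
\hd(x,x')^2\ge c\,|\Theta(x)-\Theta(x')|,\qquad\text{where }\Theta(x):=\int_I\psi(x,s)\,ds.
\end{equation}
If $I$ is short, then $\ker d\Theta(x_0)$ is a line, as close to $E$ as we wish. By \eqref{eq:theta} and $\hd\ge d$, a set of $\hd$-diameter $\epsilon$ near $x_0$ has area at most $C\epsilon^3$. The mass distribution principle gives $\dimH\hM\ge3$.

Now let $M$ be orientable of positive genus, and let $x_0$ be arbitrary. By Lemma \ref{lem:exist}, the loops of the cleave pairs $(x_0,\cdot)$ span $H_1(M;\Z_2)$. The intersection form is nondegenerate and alternating, so two distinct such loops have odd intersection number. They meet only at $x_0$, because minimizing geodesics from $x_0$ to distinct cut points have no other common point.

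The two initial directions of one loop must therefore separate those of the other in the unit circle of $T_{x_0}M$; otherwise the loops could be pushed apart. So the two chords $[\dot\gamma_1(0),\dot\gamma_2(0)]$ cross, and the two lines $E$ are different. The two corresponding functions $\Theta$ form a chart at $x_0$, and \eqref{eq:theta} gives $\hd^{\,2}\ge c\,d$ near $x_0$. Compactness and $\hd\ge d$ make this bound global.
\end{proof}

\subsection{The case of constant curvature}

\begin{theorem}\label{thm:constant}
Let $M$ be a closed orientable flat or hyperbolic surface. There is a finite union $\Sigma$ of geodesic segments, empty in the flat case, such that each point of $M\setminus\Sigma$ has a neighborhood on which
$$c\,d\le\hd^{\,2}\le C\,d\,|\log d|.$$
Moreover, $\dimH\hM=4$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:lower}, only the upper bounds remain. The bound on $\hd$ implies $\dimH\Phi(M\setminus\Sigma)\le4$, while $\dimH\Phi(\Sigma)\le4$ by \eqref{eq:holder}. So it is enough to bound $\hd$.

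Let $(\widetilde M,\tilde d)$ be the universal cover. Since $M$ is closed and orientable, every deck transformation $\tau\ne1$ is a translation along an axis. In Fermi coordinates $(\sigma_\tau,r_\tau)$ about this axis it reads $(\sigma,r)\mapsto(\sigma+\ell_\tau,r)$ with $\ell_\tau>0$. The distance is given by $\tilde d^2=(\sigma-\sigma')^2+(r-r')^2$ in the flat case, and by
$$\cosh\tilde d=\cosh r\cosh r'\cosh(\sigma-\sigma')-\sinh r\sinh r'$$
in the hyperbolic case. In both cases,
\begin{equation}\label{eq:bisector}
\tilde d(x,\tau w)-\tilde d(x,w)\quad\text{has the same sign as}\quad\sigma_\tau(w)+\ell_\tau/2-\sigma_\tau(x).
\end{equation}

Fix a closed disc $\mathcal D\subset\widetilde M$ which projects onto $M$. Only finitely many $\tau\ne1$ move some point of $\mathcal D$ by at most $2\operatorname{diam}M$. Let $V_1,\dots,V_N$ be the corresponding fields $\partial/\partial r_\tau$, listed once up to sign. In the flat case they are pairwise independent everywhere. In the hyperbolic case, two of them are parallel only along a common perpendicular of two distinct axes, and two distinct axes have at most one. Let $\Sigma$ be the projection of the parts of these perpendiculars in $\mathcal D$. Fix $x_0\in\mathcal D$ lying over $M\setminus\Sigma$, and a chart at $x_0$.

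\begin{claim}\label{cl:sum}
On a neighborhood $U$ of $x_0$, each second derivative of $\K u$ is a sum $F_1+\dots+F_N$ with $\|F_i\|+\|V_iF_i\|\le C\|u\|$.
\end{claim}
By a partition of unity, it is enough to treat $Tu$ with $u$ supported near a given point, which we lift to $y_0\in\widetilde M$. Near $(x_0,y_0)$ we have $k=\min_jk_j$, where $k_j(x,y):=\tilde d(x,\tau_jy)^2$ and the $\tau_jy_0$ are the translates of $y_0$ nearest to $x_0$. For $l\ne j$, the element $\tau=\tau_l\tau_j^{-1}$ moves $x_0$ by at most $2\operatorname{diam}M$. By \eqref{eq:bisector}, $k_l-k_j$ has the sign of
$$\varphi_{jl}(x,y):=\sigma_\tau(\tau_jy)+\ell_\tau/2-\sigma_\tau(x),$$
and $\varphi_{jl}$ is annihilated by one of the fields $V_i$, acting on $x$.

At $(x_0,y_0)$ the vectors $\nabla_xk_j$ are distinct and have the same length, and three points of a circle are never collinear. The same holds for the vectors $\nabla_yk_j$. Moreover, the differential of $\varphi_{jl}$ is a nonzero multiple of that of $k_l-k_j$ there. Hence $\varphi_{jl}$ is a submersion in each variable. For distinct $j,l,m$, the pair $(\varphi_{jl},\varphi_{jm})$ is a chart in each variable.

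Let $H_\epsilon$ be smooth nondecreasing approximations of the Heaviside function, with values in $[0,1]$, and let $\partial,\partial'$ be coordinate derivatives in $x$. The kernels $\sum_j\partial k_j\prod_{l\ne j}H_\epsilon(\varphi_{jl})$ converge to $\partial k$ boundedly and almost everywhere. Applying $\partial'$ to them produces terms
$$b\prod_{l\ne j}H_\epsilon(\varphi_{jl})\qquad\text{and}\qquad b\,H_\epsilon'(\varphi_{jl})\prod_{m\ne j,l}H_\epsilon(\varphi_{jm}),$$
with smooth coefficients $b$ independent of $\epsilon$. Assign each term of the first kind to $V_1$, and each term of the second kind to the field $V_i$ with $V_i\varphi_{jl}=0$.

Each term, and its derivative along the assigned field, is bounded by a sum of fixed multiples of $1$, of $H'_\epsilon(\varphi_{jl})$, and of $H'_\epsilon(\varphi_{jl})H'_\epsilon(\varphi_{jm})$ with $j,l,m$ distinct. By the chart property and $\int H_\epsilon'=1$, these kernels have uniformly bounded integrals in $x$ for fixed $y$, and in $y$ for fixed $x$. By Schur's test they define uniformly bounded operators on $L^2$. Passing to weak limits as $\epsilon\to0$ proves the claim.

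\begin{claim}\label{cl:split}
Near $x_0$ we have $\K u=v_1+\dots+v_N$, where the $v_i$ are supported in a fixed compact subset of $U$, and
$$\|v_i\|\le C\|\K u\|,\qquad\|v_i\|_{H^2}+\|V_iv_i\|_{H^2}\le C\|u\|.$$
\end{claim}
Shrink $U$ and extend each $V_i$ to $\R^2$, so that it is constant at infinity and uniformly close to $V_i(x_0)$. The vectors $V_i(x_0)$ are pairwise independent. Hence there are Fourier multipliers $\Pi_i$, with smooth symbols of order $0$ and $\sum_i\Pi_i=1$, such that $V_j$ is elliptic on the support of the symbol of $\Pi_i$ whenever $j\ne i$. By microlocal elliptic regularity,
\begin{equation}\label{eq:ell}
\|\Pi_iF\|_{H^1}\le C(\|V_jF\|+\|F\|)\qquad\text{for }j\ne i.
\end{equation}
Take $\chi\in C_c^\infty(U)$ equal to $1$ near $x_0$, and put $f:=\chi\K u$. Then $\|f\|_{H^2}\le C\|u\|$ by Lemma \ref{lem:reg}. By Claim \ref{cl:sum}, the coordinate Laplacian satisfies $\Delta_0f=\sum_jF_j$ on $\R^2$, with $\|F_j\|+\|V_jF_j\|\le C\|u\|$. Here the terms involving derivatives of $\chi$ lie in $H^1$ and are included in $F_1$.

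We have $\|V_i\Pi_iF_j\|\le C\|u\|$ for every $j$. For $j\ne i$ this follows from \eqref{eq:ell}, and for $j=i$ from the $L^2$-boundedness of $[V_i,\Pi_i]$. Thus $\|V_i\Delta_0\Pi_if\|\le C\|u\|$. Since $[V_i,\Delta_0]$ has order two, $\|V_i\Pi_if\|_{H^2}\le C\|u\|$. The claim holds with $v_i:=\chi\Pi_if$.

\smallskip
Write $v_i$ in the Fermi coordinates in which $V_i=\partial_r$, and let $f_i$ be its Fourier transform. Let $x,x'$ be near $x_0$ and $\epsilon:=d(x,x')$. By Claim \ref{cl:split} and Fourier inversion, Corollary \ref{cor:major} applies with $w=\jb\xi^2\jb{\xi_2}$ and $b=C\min\{1,\epsilon|\xi|\}$. Therefore
$$\hd(x,x')^2\le C\int_{\R^2}\frac{\min\{1,\epsilon^2|\xi|^2\}}{\jb\xi^2\jb{\xi_2}}\,d\xi\le C\sum_{j\ge0}\min\{1,4^j\epsilon^2\}\,\frac{j+1}{2^j}\le C\epsilon|\log\epsilon|.\qedhere$$
\end{proof}

\subsection{The case of $\Sp^2$}
On the sphere, the minimal dimension is not attained by the round metric. Consider instead its Cheeger deformation \cite{cheeger}, namely the quotient of $\Sp^2\times\R$ by the free isometric action $t\cdot(r,\theta,z)=(r,\theta+t,z+t)$. Here $(r,\theta)$ are polar coordinates on the unit sphere. The quotient is $\Sp^2$ with the smooth metric
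$$g_*:=dr^2+\frac{\sin^2r}{1+\sin^2r}\,d\theta^2.$$

\begin{theorem}\label{thm:sphere}
Let $M=(\Sp^2,g_*)$ and let $I_0\subset(0,\pi)$ be a compact interval. If $0<\epsilon\le\frac12$, $r_1,r_2\in I_0$, $|r_1-r_2|\le\epsilon$ and $|\theta_1-\theta_2|\le\epsilon^2$, then
$$\hd\big((r_1,\theta_1),(r_2,\theta_2)\big)\le C\epsilon|\log\epsilon|^{3/2}.$$
Consequently $\dimH\hM=3$.
\end{theorem}

For $x=(r,\theta)$ and $y=(r',\theta')$ put $\beta:=\theta-\theta'-\pi$. The distance in the quotient is the distance between orbits, so
\begin{equation}\label{eq:cheeger}
k(x,y)=D(r,r',\beta):=\min_{s\in\R}\big\{\varrho(r,r',s)^2+(s-\beta)^2\big\},
\end{equation}
where $\varrho\in[0,\pi]$ is defined by $\cos\varrho=\cos r\cos r'-\sin r\sin r'\cos s$. The next lemma is proved in Appendix \S\ref{sec:app}.

\begin{lemma}\label{lem:cheeger}
Let $I\subset(0,\pi)$ be a compact interval. For $(r,r',\beta)\in I\times[0,\pi]\times(0,\pi]$, the minimum in \eqref{eq:cheeger} is attained at a single point $s(r,r',\beta)$, which depends smoothly on its arguments. The operators $S_\beta$ from $L^2(0,\pi)$ to functions on $I$ with kernels $s(r,r',\beta)-\beta$ satisfy $S_\pi=0$ and
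$$\|S_\beta\|_{L^2\to H^3(I)}\le C\beta^{-1},\qquad\|\partial_\beta S_\beta\|_{L^2\to H^1(I)}\le C\beta^{-2/3}.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Choose $I$ containing $I_0$ in its interior. Absorb the bounded density of $\mu$ into $u$. Then, up to sign, $T$ acts on the $m$-th Fourier coefficient in $\theta$ by the operator $D_m$ with kernel $2\int_0^\pi D\cos(m\beta)\,d\beta$. We have $\partial_\beta D=2(\beta-s)$ and $D(r,r',\pi)=(r-r')^2$. Identifying operators with kernels and integrating by parts, we find $D_0=2\pi(r-r')^2+4\int_0^\pi\beta S_\beta\,d\beta$ and, for $m\ne0$,
$$D_m=\frac4m\int_0^\pi\sin(m\beta)\,S_\beta\,d\beta=-\frac4{m^2}\int_0^\pi(1-\cos m\beta)\,\partial_\beta S_\beta\,d\beta.$$
By Lemma \ref{lem:cheeger}, for all $m\in\Z$,
$$\|D_m\|_{L^2\to H^3(I)}\le C\,\frac{\log(2+|m|)}{\jb m},\qquad\|D_m\|_{L^2\to H^1(I)}\le\frac C{\jb m^2}.$$
Let $\chi(r)$ be a cutoff supported in $I$ and equal to $1$ on $I_0$. Let $f(\xi,m)$ be the Fourier transform of $\chi\K u$ in $(r,\theta)$. Then $\|f\|\le C\|\K u\|$ and $\|wf\|\le C\|u\|$, where
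$$w(\xi,m):=\jb m^2\jb\xi+\frac{\jb m\jb\xi^3}{\log(2+|m|)}.$$
Splitting the integral at $|\xi|=\jb m$ and the sum at $|m|=\jb\xi^2$, we get
$$\int_\R\frac{d\xi}{w}\le C\,\frac{\log(2+|m|)}{\jb m^2},\qquad\sum_{m\in\Z}\frac1w\le C\,\frac{\log^2(2+|\xi|)}{\jb\xi^3}.$$
For the two points in the statement, Corollary \ref{cor:major} now gives
$$\hd^{\,2}\le C\sum_{m}\int_\R\frac{\min\{1,\epsilon^4m^2\}+\min\{1,\epsilon^2\xi^2\}}{w}\,d\xi\le C\epsilon^2|\log\epsilon|^3.$$
The zone $r\in I_0$ is covered by $C\epsilon^{-3}$ rectangles of size $\epsilon\times\epsilon^2$, so its image has dimension at most $3$. Countably many zones and the two poles cover $\Sp^2$. The lower bound is Proposition \ref{prop:lower}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

\subsection{Comparison to earlier work}
\begin{itemize}
\item \textbf{Snowflakes.} The closest results are the computations of $\hd$ for spheres and products of spheres in \cite{lm,kst,ms}, which rest on explicit eigenfunctions and all give the exponent $1/2$. Theorem \ref{thm:main} shows that this exponent is exceptional among surfaces and impossible on non-orientable ones. For $g_*$ the distance $\hd$ is not comparable to any power of $d$: dimension $3$ would force the power $2/3$, whereas $\Phi$ is almost Lipschitz along meridians away from the poles.
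\item \textbf{Topology.} Ma and Stepanov \cite{ms} show that the round $\mathbb{RP}^n$ has a non-traceable cMDS operator for odd $n>1$, unlike $\Sp^n$. Their result concerns one metric, while Theorems \ref{thm:quarter} and \ref{thm:alldim} give obstructions valid for every metric. For surfaces, the preliminary bound \eqref{eq:holder} also answers the question, raised in \cite{lm,kst}, whether $\Phi$ is a homeomorphism onto its image.
\item \textbf{Methods.} The quantity $\Lambda_t(\delta_x)$ is a ridge leverage score, or the reciprocal of a regularized Christoffel function \cite{pbv}, and integrating it in $t$ is the $K$-method of real interpolation. The first step of Lemma \ref{lem:reg} is modeled on the stability of gradients of convex functions in \cite{ccm}. Spheres of revolution whose cut loci lie in the opposite meridian, as for $g_*$, are studied in \cite{st}.
\end{itemize}

\subsection{Some open questions}
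\begin{itemize}
\item Which values other than $3$, $4$ and $8$ can $\dimH\hM$ take on a closed surface?
\item If $M$ has negative curvature and $\dimH\hM<8$, must its curvature be constant?
\item We have not determined whether the logarithms in our estimates, the exceptional null set in Theorem \ref{thm:quarter}, or the set $\Sigma$ in Theorem \ref{thm:constant} are necessary.
\end{itemize}

\appendix
\section{Relegated proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:reg}}
It is enough to consider $T$. The function $k$ is Lipschitz, and the functions $k(x,\cdot)$ are semiconcave in charts, uniformly in $x$ \cite[Chapter 10]{villani}. So their second derivatives are measures of uniformly bounded mass.

Let $U$ and $W$ be discs which are relatively compact in charts. On $U\times W$ put $p:=\partial_xk$ and $q:=\partial_yk$. These are defined when $y$ is not a cut point of $x$, hence for every $x$ and almost every $y$. The geodesic leaving $y$ with velocity $-\frac12\nabla_yk$ reaches $x$ at time $1$ with velocity $\frac12\nabla_xk$. Since the geodesic flow is smooth,
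\begin{equation}\label{eq:flow}
|p(x,y)-p(x',y')|\le C\big(|y-y'|+|q(x,y)-q(x',y')|\big).
\end{equation}

Let $F:=k(x,\cdot)-k(x',\cdot)$. Integration by parts gives $\int|\nabla F|^2\le\|F\|_\infty\,|\Delta F|(M)\le C\,d(x,x')$. By \eqref{eq:flow} with $y'=y$, summed over finitely many $W$,
$$\int_M|p(x,y)-p(x',y)|^2\,d\mu(y)\le C\,d(x,x').$$
Since $\partial(Tu)(x)=\int p(x,y)u(y)\,d\mu(y)$, this proves the $C^{1,1/2}$ bound.

Next, \eqref{eq:flow} with $x'=x$ shows that $p(x,\cdot)$ has bounded variation, uniformly in $x$. So the mixed derivatives of $k$ are measures, and $|\partial_xq|(O\times W)=|\partial_yp|(O\times W)\le C|O|$ for open sets $O\subset U$. By \eqref{eq:flow} with $y'=y$, the difference quotients of $p$ in $x$ are dominated by those of $q$. Hence $\partial_xp=\partial_x^2k$ is a measure with $|\partial_x^2k|(O\times W)\le C|O|$. Semiconcavity in $x$ gives $|\partial_x^2k|(U\times O')\le C|O'|$ for open sets $O'\subset W$.

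Both marginals of $|\partial_x^2k|$ thus have bounded densities. By Cauchy--Schwarz, for $f\in C_c^\infty(U)$ and $u\in C_c^\infty(W)$,
$$\Big|\iint f(x)\,u(y)\,d(\partial_x^2k)\Big|\le C\|f\|\,\|u\|.$$
A partition of unity and a density argument give the $H^2$ bound.\qed

\subsection{Proof of Lemma \ref{lem:cheeger}}
For $\beta=\pi$, the point $s=\pi$ minimizes both terms in \eqref{eq:cheeger}, so $S_\pi=0$. Let $0<\beta<\pi$. The function $\varrho$ is even and $2\pi$-periodic in $s$, and nonincreasing on $[0,\pi]$. Hence every minimizer lies in $[\beta,\pi]$. For $r\in I$ and $s\in[0,\pi]$, we have $\varrho=\pi$ only when $s=0$ and $r+r'=\pi$. Elsewhere $\varrho^2$ is smooth. So a minimizer is a critical point, which means that
$$\beta=B(r,r',s):=s\,G(r,r',s),\qquad G:=1-\sin r\sin r'\,\frac{\varrho}{\sin\varrho}\,\frac{\sin s}{s}.$$
On $\{\varrho<\pi\}$ the function $G$ is smooth and even in $s$, and $G\to-\infty$ as $\varrho\to\pi$. For $s\in[0,\pi]$, the factor $\varrho/\sin\varrho\ge1$ is nonincreasing and $(\sin s/s)'\le-cs$. Therefore $G_s\ge c\,s\sin r\sin r'$, where subscripts denote partial derivatives. Thus $B_s>0$ on the interval where $G>0$, and the minimizer is unique and smooth.

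\smallskip\noindent\emph{Pointwise bounds.}
The set $Z:=\{G\ge0\}\subset I\times[0,\pi]^2$ is compact and avoids $\{\varrho=\pi\}$. Put $Q:=G+s^2$. On $Z$, either $\sin r\sin r'\ge c$ or $G\ge\frac12$. In both cases
$$B_s=G+sG_s\ge cQ.$$
All derivatives of $B$ are bounded on $Z$. Those of even order in $s$ are $O(s)$, since $B$ is odd in $s$. Differentiating the equation $B=\beta$ gives
\begin{align*}
-B_ss_r&=B_r,\\
-B_ss_{rr}&=B_{rr}+2B_{rs}s_r+B_{ss}s_r^2,\\
-B_ss_{rrr}&=B_{rrr}+3B_{rrs}s_r+3B_{rss}s_r^2+B_{sss}s_r^3+3(B_{rs}+B_{ss}s_r)s_{rr},
\end{align*}
as well as $s_\beta=1/B_s$ and $s_{\beta r}=-(B_{rs}+B_{ss}s_r)/B_s^2$. Using $s^2\le Q\le C$, we obtain successively $|\partial_r^js|\le CsQ^{-j}$ for $j=1,2,3$. Therefore
\begin{equation}\label{eq:kernels}
|\partial_r^j(s-\beta)|\le CQ^{-5/2}\quad(0\le j\le3),\qquad|\partial_r^j\partial_\beta(s-\beta)|\le CQ^{-2}\quad(j=0,1),
\end{equation}
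where $Q$ is evaluated at the minimizer.

\smallskip\noindent\emph{Integration.}
We have $\beta=sG\le Q^{3/2}$, so $Q\ge\beta^{2/3}$. Put $a(r,r'):=G(r,r',0)$. If $Q\le\epsilon$ and $\epsilon$ is small, then $|a|\le G+Cs^2\le C\epsilon$, because $Z$ is compact and $G$ is even in $s$. For $r+r'<\pi$,
$$1-a=\frac{r+r'}{\cot r+\cot r'},\qquad\text{whence}\qquad a_r,\ a_{r'}\le-\frac{1-a}\pi.$$
The region $r+r'>\pi$ is symmetric to this one under $(r,r')\mapsto(\pi-r,\pi-r')$. Hence, when $\beta$ and one of $r,r'$ are fixed, the set $\{Q\le\epsilon\}$ has measure at most $C\epsilon$ in the other variable. Summing over dyadic values $\epsilon\ge\beta^{2/3}$, we get for each $\kappa>1$
$$\sup_r\int_0^\pi Q^{-\kappa}\,dr'+\sup_{r'}\int_IQ^{-\kappa}\,dr\le C\beta^{-2(\kappa-1)/3}.$$
Schur's test and \eqref{eq:kernels}, with $\kappa=\frac52$ and $\kappa=2$, give the two bounds.\qed

\end{document}
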